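# An Approximation Scheme and a Tidal Dichotomy for Geometric Rescue Craft Allocation with Fixed Vessel Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Rescue Craft Allocation Problem (RCAP) asks how to distribute a mixed fleet over stations so as to minimize the expected response time when tides make some vessels temporarily unusable. We determine for which tides it can be solved almost optimally in polynomial time. We assume a fixed number of vessel types, a bounded ratio between their speeds, no range limits, and a metric within a constant factor of Euclidean distance in fixed dimension. The deciding parameter is the *breadth* of the tides: the largest number of vessel–station pairs each of which is usable at some moment when the others are not. For bounded breadth we give a deterministic polynomial-time approximation scheme that violates no constraint and allows any number of tide states. This covers nested tides. It also covers tides with arbitrary phase differences if each usable period lasts a fixed fraction of the planning horizon. Conversely, unless P = NP, no hereditary class of tide patterns of unbounded breadth admits such a scheme. This lower bound uses the general form of the model, in which two vessel types at one station may be usable at unrelated times.

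**Keywords:** Search and Rescue, Tides, Facility Location, Approximation Scheme, Dynamic Programming

## 1. Introduction

A sea rescue service must station its vessels long before it knows where they will be needed. In tidal waters it must also plan for hours in which a vessel cannot leave its harbour.

Mucke, Renneke, Seesemann and Engelhardt [1] formalized this decision as the RCAP. Each station receives at most one vessel, and only a given number of vessels of each type exists. A call is answered by the suitable and currently usable vessel that arrives first. They proved the problem NP-hard and gave an integer program.

With about 8700 observed tide states, that program could be run with only one or two aggregated zones. They therefore replaced the observed states by nested ones and assessed the outcome experimentally. This leaves open whether a provably near-optimal allocation can be computed efficiently, for the simplified tides or for the observed ones.

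We answer this question in the sense of polynomial time. Our standing assumptions are a fixed number of vessel types, a bounded speed ratio, no range limits, and nearly Euclidean distances in fixed dimension. Great-circle distances qualify. We make two contributions.

First, RCAP has a deterministic polynomial-time approximation scheme (PTAS) whenever the tides have bounded breadth (Theorem 10). The numbers of stations, vessels, zones, incident types and tide states are unrestricted. The proof rests on a dispatch rule that descends a randomly shifted dissection, looks a constant number of levels ahead, and never backtracks. For every feasible allocation and every call, the rule loses only a factor $1+\varepsilon$ in expectation. A dynamic program can optimize its total cost exactly.

Second, in the formal model of [1], bounded breadth is also necessary for hereditary classes of tide patterns, unless P = NP (Corollary 11). The bounds on the number of types, the speed ratio and the geometry cannot be dropped either (Lemma 4).

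Section 2 reviews earlier work and Section 3 states the model. Section 4 contains the lower bounds and Section 5 the algorithm. We discuss the scope of the results in Section 6 and conclude in Section 7.

## 2. Related Work

For the applied literature on rescue vessel placement we refer to [1].

With one vessel type and one tide state, RCAP is the $k$-median problem. Arora, Raghavan and Rao [3] gave a PTAS for it in the plane, based on Arora's shifted dissection [2]. Their boxes have logarithmically many portals, and storing a tide threshold at each portal would already give a quasi-polynomial table. Kolliopoulos and Rao [4] need only constantly many portals, but adapt the dissection to the open facilities. In RCAP the usable facilities change from state to state.

Later schemes cover doubling and partially doubling metrics [5, 6] and planar or minor-free graphs [7, 8]. Their analyses open or exchange facilities. In RCAP such a change may require an occupied station or an exhausted vessel type. Our analysis never changes the optimal allocation.

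In general metrics, constant factors are known for median problems with a matroid constraint [9]. Kumar and Sabharwal [10] obtain a constant factor for priority $k$-median with two priorities, which resemble two nested tide states. Table 1 compares these settings.

| source | ratio | distances | type budgets | eligibility of facilities |
|---|---|---|---|---|
| [3–5, 7] | $1+\varepsilon$ | low-dimensional or minor-free | no | same for all clients |
| [9] | constant | any metric | yes | same for all clients |
| [10] | constant | any metric | two | two nested levels |
| this work | $1+\varepsilon$ | nearly Euclidean, fixed dimension | fixed number | bounded breadth |

*Table 1: Guarantees for $k$-median, matroid median, priority $k$-median and RCAP.*

Besides the dissection, we borrow two ideas. Descending a partition tree without backtracking is known as defeatist search [11]. Charging an error to a cut only when the cut lies high in the dissection relative to that error is also the principle of sparsity-sensitive patching for the travelling salesman problem [12].

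## 3. Model

### 3.1 Parameters

We largely keep the notation of [1]. There are $n$ vessel types, $m$ stations and $z$ zones. Type $i$ has $a_i$ vessels and speed $v_i$, normalized so that $1\le v_i\le\rho$. The set $C$ contains the *pairs* $(i,j)$ for which type $i$ may be placed at station $j$. We have $(i,k)\in B$ if type $i$ can handle incident type $k$.

The tide states form an explicitly listed set $\mathcal U$. The *window* $A_{ij}\subseteq\mathcal U$ of a pair is the set of states in which it is usable.

Stations and zones have given positions in $\mathbb Z^D$, which may coincide. Their distances form a rational metric $d$ with
$$\|x-y\|_\infty\le d(x,y)\le\gamma\|x-y\|_\infty. \tag{1}$$
We write $d_{jr}$ for the distance between station $j$ and zone $r$. The positions only guide the dissection, and all costs are measured in $d$. After scaling and rounding the positions, great-circle distances satisfy (1) with $D=3$ and $\gamma=3$. Sea routes that are at most a fixed factor longer satisfy it with a correspondingly larger $\gamma$.

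We assume that every vessel can reach every zone. With range limits, deciding feasibility already contains the NP-hard $k$-supplier problem in the plane [13]. All numbers are encoded in binary, and $N$ is the input length.

### 3.2 Feasible Solutions

An *allocation* is a set $X\subseteq C$ that uses each station at most once and type $i$ at most $a_i$ times. A *call* $c=(k,r,e)$ consists of an incident type, a zone and a state. A pair $(i,j)\in X$ is *eligible* for $c$ if $(i,k)\in B$ and $e\in A_{ij}$. Its *time* is $d_{jr}/v_i$. An allocation is *feasible* if every call has an eligible pair.

### 3.3 Objective Function

Let $T_c(X)$ be the least time of an eligible pair. Given weights $\omega_c\ge0$, we minimize
$$\operatorname{cost}(X)=\sum_c\omega_cT_c(X)$$
over feasible allocations. In [1] the weights have the *product form* $\omega_c=w_kq_{kr}\tilde p_e$, where $\tilde p_e$ is the probability of state $e$. Our algorithm does not need this.

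### 3.4 Breadth of the Tides

**Definition 1.** The *tide pattern* of an instance is $\mathcal U$ together with the family of windows. Its *breadth* is the largest number $h$ of windows each of which contains a state lying in none of the other $h-1$. A class of patterns is *hereditary* if it is closed under renaming states, deleting states and deleting windows.

Let $\mathcal W$ be the family of all unions of windows, including the empty set. After redundant members are removed, a union consists of at most $h$ windows. Hence
$$|\mathcal W|\le(nm+1)^h. \tag{2}$$

**Lemma 2.**

(a) If the windows are nested, the breadth is at most 1.

(b) Suppose the states are observed at times in $[0,H]$. Suppose each pair is usable on a union of closed intervals, each of which has length at least $\lambda$ or contains $0$ or $H$. Then the breadth is at most $2\lceil H/\lambda\rceil$.

*Proof.* Part (a) is immediate. For (b), divide $[0,H]$ into $\lceil H/\lambda\rceil$ closed blocks of length at most $\lambda$. A usable interval that meets a block contains one of the block's endpoints. So within a block, a pair is usable on a prefix and a suffix, either of which may be empty.

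Take pairs that each have a private time, at which none of the others is usable. Two of them cannot both have their private time in their prefix of the same block, since both would be usable at the earlier time. The same holds for suffixes. ∎

Part (a) covers both simplified models of [1]. Part (b) applies to the unsimplified model and assumes no correlation between stations. For periodic tides, $H$ may be one period.

## 4. Complexity

We use the following result of Berman, Karpinski and Scott [14]. Unless P = NP, MAX-3SAT has no PTAS even if every clause has exactly three literals and every literal occurs exactly twice.

**Lemma 3.** Unless P = NP, RCAP has no PTAS when the windows are the singletons of $\mathcal U$. This holds in the plane, with two vessel types of equal speed, one incident type, five zones and unit weights.

*Proof.* We use the maximum norm. The Euclidean norm would only replace the response time 1 below by $\sqrt2$.

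Take a formula as above with $\mu$ clauses, and hence $3\mu/4$ variables. Create one state per variable and one per clause. The zones are the origin and the four *outer* points $(\pm2,0)$ and $(0,\pm2)$.

Each occurrence of a literal gets a station. The two positive occurrences of a variable lie at $(1,1)$ and $(-1,-1)$, and the two negative ones at $(1,-1)$ and $(-1,1)$. At such a station, type 1 is usable only in the state of the variable, and type 2 only in the state of the clause.

For each variable, add an auxiliary station at the origin. For each clause, add one at every outer zone. Auxiliary stations are usable only in the corresponding state. Set $a_1=a_2=m$, so that we may assume every station is occupied.

In the state of a variable, the origin has response time 0. An outer zone has time 1 if one of its two adjacent corners holds type 1, and time 2 otherwise. The four outer zones correspond to the four combinations of a positive and a negative occurrence.

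In the state of a clause, the outer zones have time 0. The origin has time 1 if some occurrence in the clause holds type 2, and time 2 otherwise.

Call a response time of 2 a *defect*. The cost is $4\mu$ plus the number of defects.

Given a truth assignment, place type 2 at the true occurrences and type 1 at the false ones. The defects are then exactly the unsatisfied clauses.

Conversely, take an allocation. A variable with $p$ positive and $p'$ negative occurrences of type 2 causes $pp'$ defects. Set the variable by majority. This makes $\min\{p,p'\}\le pp'$ of those occurrences false. Every unsatisfied clause either has a defect or contains a false occurrence of type 2. So there are at most as many unsatisfied clauses as defects.

The optimal cost is at most $5\mu$. A $(1+\varepsilon)$-approximation therefore solves MAX-3SAT up to $5\varepsilon\mu$ clauses. Since at least $\mu/2$ clauses can be satisfied, this would be a PTAS. ∎

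**Lemma 4.** Unless P = NP, RCAP with breadth 1 has no PTAS if any one of $n$, $\rho$ and $\gamma$ is unbounded, while the other two and $D$ are suitable constants. The statement for $\rho$ uses general weights.

*Proof.* *Unbounded $n$.* Modify the preceding construction to have a single state. Give each former state its own copy of the five zones and of the stations usable in it, with the origins of the copies at least 10 apart. Each occurrence now has two stations. Give it its own vessel type, with one vessel that is compatible with these two stations only. One further type fills the auxiliary stations. The costs are unchanged.

*Unbounded $\rho$.* It is NP-hard to decide whether a bipartite graph has a vertex cover with at most $a_1$ vertices on the left and at most $a_2$ on the right [15]. We may assume $a_1\ge1$. Number both sides $1,\dots,p$, let $E$ be the edge set, and take an integer $W\ge2p$.

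We work on a line. Left vertex $x$ is a zone and a station at position $x$. This station admits only type 1, which has speed 1 and is always usable. Right vertex $y$ is a station at position $W^y$. It admits only type 2, which has speed $\rho=W^{p+1}$ and is usable there in states $1,\dots,y$. For each edge $xy$, the call in zone $x$ and state $y$ has weight $\rho W^{-y}$. All other weights are 0.

An edge with an occupied endpoint costs at most 1. Any other edge has response time at least $W^{y+1}/(2\rho)$, so it costs at least $W/2$. Choosing $W$ large compared with $|E|$ rules out every constant factor.

*Unbounded $\gamma$.* After scaling, every finite metric satisfies (1) for $D=1$ and some $\gamma$. Metric $k$-median has no PTAS unless P = NP, by the reduction from maximum coverage [16, 17]. ∎

## 5. Dynamic Program for RCAP

Fix $0<\varepsilon\le1$. Let $K$ be the least power of two with $K\ge2^{10}\gamma\rho D^2/\varepsilon^2$. Put
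$$\eta=\gamma/K,\qquad \alpha=4D\eta,\qquad\text{so that}\qquad D\rho\alpha\le\varepsilon^2/256. \tag{3}$$

### 5.1 The Dissection

Translate all positions into $\{0,\dots,L-1\}^D$, where $L$ is a power of two. A *cut* on axis $a$ is a hyperplane $\{y:y_a=u-\frac12\}$ with $u\in\mathbb Z$. Given a *shift* $s\in\{0,\dots,L-1\}^D$, the *rank* of this cut is the largest power of two, at most $L$, that divides $u+s_a$. Two distinct parallel cuts of rank at least $R$ are at least $R$ apart.

A *gap* is the set of cuts on one axis between two consecutive coordinate values of stations or zones. A random shift is *fair* if its coordinates are independent and, for every gap $I$ and every power of two $R\le L$,
$$\mathbb E\big[\text{number of cuts in }I\text{ of rank at least }R\big]=|I|/R. \tag{4}$$
The uniform shift is fair.

**Lemma 5.** A fair shift in which each coordinate takes only $N^{O(1)}$ values can be constructed in polynomial time.

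*Proof.* Fix an axis $a$. For $R=1,2,4,\dots,L$ we construct a distribution of $s_a\bmod R$ that satisfies (4) for all powers of two up to $R$. The case $R=1$ is trivial.

To pass from $R$ to $2R$, add $R$ with probability $1/2$. The earlier equations are unaffected. Whenever $u+s_a$ is divisible by $R$, it is now divisible by $2R$ with probability $1/2$. This gives (4) for $2R$.

The probabilities form a nonnegative solution of a system of $O((m+z)\log 2L)$ linear equations. Replace them by a basic solution, which has at most that many nonzero entries and polynomial encoding length. Finally, choose the axes independently. ∎

The *root* of the dissection is the cube $\prod_a[-s_a-\frac12,\,2L-s_a-\frac12]$. A cube of side $2R$ is halved along axis 1, both halves are halved along axis 2, and so on, until cubes of side $R$ remain. The process ends at unit cubes, the *leaves*.

We call all nodes of this binary tree *boxes*. The *size* $R(P)$ of an inner box $P$ is the rank of the cut that halves it. Each side of $P$ has length $R(P)$ or $2R(P)$. Along a path from the root, each size occurs at most $D$ times and each cut at most once.

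The *tiles* of an inner box $P$ are the cubes of the dissection in $P$ of side $\max\{1,R(P)/K\}$. A leaf is its own single tile. A box has at most $(2K)^D$ tiles. By (1), two stations in one tile of an inner box $P$ are at distance at most $\eta R(P)$.

For an allocation $X$, the *summary* of $P$ lists, for each tile $Y$ and each type $i$, the set
$$\sigma_P(Y,i)=\bigcup_{(i,j)\in X,\ j\in Y}A_{ij}\ \in\mathcal W.$$
The tiles of the children of $P$ refine those of $P$, so their summaries determine the summary of $P$.

### 5.2 The Dispatch Rule

Fix a feasible allocation $X$ and a call $c=(k,r,e)$, and let $x$ be the position of zone $r$. For a region $Z$, let $T(Z)$ be the least time of an eligible pair in $Z$, or $\infty$ if there is none.

Suppose $Z$ is a union of tiles of $P$. Consider the tiles $Y\subseteq Z$ and types $i$ with $(i,k)\in B$ and $e\in\sigma_P(Y,i)$. Let $U_P(Z)$ be the minimum of $\max_{j\in Y}d_{jr}/v_i$ over them. This estimate depends on $X$ only through $\sigma_P$. It is exact at a leaf, and at an inner box
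$$T(Z)\le U_P(Z)\le T(Z)+\eta R(P). \tag{5}$$

The *near* child $P^0$ of an inner box $P$ is the one on the same side of its cut as $x$. This does not require $x\in P$. The other child $P^1$ is the *far* child. The *search* starts at the root and applies the following rule at its current box $P$.

1. If $P$ is a leaf or $U_P(P)>R(P)$, stop and return $U_P(P)$.
2. Otherwise, if $U_P(P^1)<U_P(P^0)-\eta R(P)$, move to $P^1$.
3. Otherwise move to $P^0$.

Denote the returned value by $\hat T=\hat T_c(X)$. By (5),
$$\text{the search moves to }P^1\text{ only if }T(P^1)<T(P^0). \tag{6}$$
If $Z$ is the last box visited, then $\hat T\ge T(Z)\ge T_c(X)$.

An eligible pair is *dropped* at the cut of $P$ if it lies in $P$ but not in the next box visited. A cut is *$\tau$-near* if it separates $x$ from some station $j$ with $d_{jr}\le\rho\tau$.

The $\tau$-near cuts form a union of gaps that does not depend on the shift. They lie within distance $\rho\tau$ of $x$. An interval $[-y,y]$ contains at most $4y$ points of $\mathbb Z+\frac12$, so there are at most $4D\rho\tau$ of these cuts.

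**Lemma 6.** Consider an eligible pair with time $t$.

(a) If it is never dropped, then $\hat T\le(1+2\eta)t$.

(b) If it is dropped at a cut $H$, then $H$ is $t$-near and $\hat T\le t+\alpha\operatorname{rank}(H)$.

*Proof.* (a) The last box $Z$ has $T(Z)\le t$. If $Z$ is a leaf, then $\hat T=T(Z)$. Otherwise $\hat T>R(Z)$, and (5) gives $\hat T\le t+\eta\hat T$. The claim follows since $\eta\le1/2$.

(b) Let $H$ be the cut of $P$, so that $T(P)\le t$. If the search moves to $P^0$, the dropped pair lies beyond $H$ as seen from $x$. If it moves to $P^1$, then by (6) a pair with time $T(P)\le t$ lies beyond $H$. In both cases $H$ is $t$-near.

Now consider any inner box $Q$ visited from $P$ onwards. A move to the far child leaves $T$ unchanged. A move to the near child gives
$$T(Q^0)\le U_Q(Q^0)\le U_Q(Q^1)+\eta R(Q)\le T(Q^1)+2\eta R(Q),$$
so $T$ grows by at most $2\eta R(Q)$. Stopping at $Q$ adds at most $\eta R(Q)$. The sizes of these boxes sum to at most $2DR(P)$. Hence $\hat T\le T(P)+4D\eta R(P)$. ∎

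### 5.3 Expected Error of the Rule

Summing the bound of Lemma 6(b) over all ranks would lose a factor $\log L$. To avoid this, we show that a large response time is determined up to a factor 2 by at most $D$ cuts and the sides taken at them, regardless of their ranks.

**Lemma 7.** For every fair shift, every feasible allocation $X$ and every call $c$,
$$\mathbb E\big[\hat T_c(X)\big]\le(1+\varepsilon)\,T_c(X).$$

*Proof.* Put $T_0=T_c(X)$. We use two union bounds. Both are sums, over cuts or over tuples of cuts on distinct axes, of indicators that the ranks reach certain thresholds. Coefficients and thresholds do not change when a cut is replaced by another cut of the same gap. By (4) and independence, these sums have the same expectation for all fair shifts. We may therefore evaluate them for the uniform shift. There, $\Pr[\operatorname{rank}(H)\ge y]\le1/y$ for all $y>0$, independently for distinct axes.

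*Small errors: $\hat T\le2T_0$.* This case contributes no error if $T_0=0$, so let $T_0>0$. Put $\zeta=\varepsilon/8\ge2\eta$. If $\hat T>(1+\zeta)T_0$, then Lemma 6, applied to an optimal pair, yields a $T_0$-near cut of rank at least $\zeta T_0/\alpha$. The probability of this is at most
$$4D\rho T_0\cdot\frac{\alpha}{\zeta T_0}\le\frac{\varepsilon}{8}.$$
Consequently
$$\mathbb E\big[(\hat T-T_0)\mathbf 1_{\hat T\le2T_0}\big]\le\varepsilon T_0/4. \tag{7}$$

*Large errors: $\hat T>2T_0$.* For half-spaces $G_1,\dots,G_q$ bounded by cuts $H_1,\dots,H_q$, put $T_l=T(G_1\cap\dots\cap G_l)$. Call the sequence *admissible* if

- the cuts lie on distinct axes,
- $H_l$ is $T_{l-1}$-near for every $l$, and
- $T_q<\infty$.

Admissibility does not depend on the shift. For $q\ge1$ it implies $0<T_0\le T_1\le\dots\le T_q$, because no cut is 0-near.

We claim that if $\hat T>2T_0$, then some admissible sequence with $q\ge1$ satisfies
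$$\hat T\le2T_q\qquad\text{and}\qquad\operatorname{rank}(H_l)\ge\frac{T_q}{2\alpha}\quad(l=1,\dots,q). \tag{8}$$

Start with $l=0$. As long as $T_l<\hat T/2$, take an eligible pair in $G_1\cap\dots\cap G_l$ with time $T_l$. By Lemma 6(a) it is dropped at some cut, which we call $H_{l+1}$. Let $G_{l+1}$ be the side of this cut to which the search moved. By Lemma 6(b), $H_{l+1}$ is $T_l$-near and has rank greater than $\hat T/(2\alpha)$.

The chosen pair lies in $G_1,\dots,G_l$ but not in $G_{l+1}$, so the cuts are distinct. Each of them is at distance less than $\rho\hat T/2$ from $x$ and has rank greater than $\hat T/(2\alpha)\ge\rho\hat T$. Hence no two are parallel.

The construction therefore ends at some $q\le D$ with $T_q\ge\hat T/2$. The last box of the search lies in every $G_l$, so also $T_q\le\hat T$. This proves (8).

Summing over all admissible sequences gives
$$\mathbb E\big[\hat T\,\mathbf 1_{\hat T>2T_0}\big]\le\sum_{q=1}^D\ \sum_{G_1,\dots,G_q}2T_q\Big(\frac{2\alpha}{T_q}\Big)^q\le2\sum_{q=1}^D(2\alpha)^q\sum_{G_1,\dots,G_q}\frac1{T_1\cdots T_{q-1}}.$$
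Given $G_1,\dots,G_{l-1}$, there are at most $8D\rho T_{l-1}$ choices for $G_l$. We sum over $G_q$ first, then over $G_{q-1}$, and so on. Each step except the last cancels one factor of the denominator, so the inner sum is at most $(8D\rho)^qT_0$. By (3),
$$\mathbb E\big[\hat T\,\mathbf 1_{\hat T>2T_0}\big]\le2T_0\sum_{q\ge1}(16D\rho\alpha)^q\le64D\rho\alpha\,T_0\le\varepsilon T_0/4.$$
Together with (7), this proves the lemma. ∎

### 5.4 Optimizing the Dispatch Cost

A search may pass many boxes before it reaches $P$. We show that only constantly many of them matter.

For an inner box $P$, let $\Gamma(P)$ consist of $P$ and those ancestors whose cut is within distance $2\rho R(P)$ of $P$. For a leaf, let $\Gamma(P)=\{P\}$. If $P'$ is a child of $P$, then
$$\Gamma(P')\subseteq\Gamma(P)\cup\{P'\}. \tag{9}$$
For inner $P$, the cuts of the boxes in $\Gamma(P)$ are distinct and have rank at least $R(P)$. On each axis they lie in an interval of length $(2+4\rho)R(P)$. Thus $|\Gamma(P)|\le7\rho D$.

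**Lemma 8.** Let $P'$ be a child of $P$. The search enters $P'$ if and only if, at every $Q\in\Gamma(P)$, the rule prescribes a move to the child containing $P'$.

*Proof.* Necessity is clear. For sufficiency, put $R=R(P)$. The rule does not stop at $P$, so $T(P)\le R$. In particular, $x$ is within distance $\rho R$ of a station in $P$.

Let $Q\notin\Gamma(P)$ be an ancestor of $P$. Its cut is more than $2\rho R$ away from $P$, which forces $R(Q)>2R$. Hence $U_Q(Q)\le R+\eta R(Q)\le R(Q)$, and the rule does not stop at $Q$.

Moreover, $x$ lies on the same side of this cut as $P$, at distance more than $\rho R$ from it. So $P\subseteq Q^0$ and $T(Q^1)>R\ge T(Q^0)$. By (6), the rule moves to $Q^0$. Thus every ancestor sends the search towards $P'$. ∎

**Lemma 9.** Let $g=9\rho Dn(2K)^D$. For a given shift, one can find a feasible allocation minimizing $\sum_c\omega_c\hat T_c(X)$, or detect that none exists, in time $g|\mathcal W|^gN^{O(n)}$.

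*Proof.* Under a feasible allocation, $T$ stays finite along every search, so no search enters a box without stations. We treat such boxes as leaves with empty summary. This leaves $O(mD\log 2L)$ boxes. Each has at most $|\mathcal W|^{n(2K)^D}$ candidate summaries, where tiles without stations always carry the empty set.

A table entry $F(P,b,\sigma)$ is indexed by a box $P$, a vector $b\in\{0,\dots,m\}^n$ of vessel counts in $P$, and a tuple $\sigma$ of candidate summaries for the boxes in $\Gamma(P)$.

At a leaf, the entry is 0 if its stations admit an assignment with counts $b$ and summary $\sigma_P$, and $\infty$ otherwise. To decide this, add the stations one at a time and maintain the reachable combinations of counts and summary. Each station stays empty or takes one compatible type.

At an inner box $P$ with children $P'$ and $P''$, set
$$F(P,b,\sigma)=\min\big\{\Phi+F(P',b',\sigma')+F(P'',b'',\sigma'')\big\}.$$
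The minimum ranges over $b'+b''=b$ and over summaries of the two children that combine to $\sigma_P$. The other components of $\sigma'$ and $\sigma''$ are copied from $\sigma$, which is possible by (9).

The term $\Phi$ is the weighted sum of the values returned by those calls that enter a child of $P$ and stop there. By Lemma 8, $\sigma$ determines which calls enter each child. The child's summary determines which of them stop and what they return. So $\Phi$ can be computed from the enumerated data.

At the root we require $b_i\le a_i$ for all $i$, and a summary for which every call has a finite estimate. The second condition is equivalent to feasibility. We add the weighted values of the calls that stop at the root and take the minimum.

Unfolding the recursion assigns a summary and a count vector to every box. Choosing witnesses at the leaves gives an allocation whose true summaries and counts are the assigned ones, by induction from the leaves. Conversely, every feasible allocation gives such an assignment. In both directions each call is charged exactly once, with $\omega_c\hat T_c(X)$.

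A transition enumerates at most $7\rho D+2$ summaries and two count vectors, which gives the running time. ∎

### 5.5 The Approximation Scheme

**Theorem 10.** For RCAP without range limits and with distances satisfying (1), a deterministic algorithm finds a feasible allocation of cost at most $(1+\varepsilon)\mathrm{OPT}$, or reports that no feasible allocation exists, in time
$$g\,|\mathcal W|^{g}\,N^{O(n+D)},\qquad\text{where } g=n\rho D\cdot O(\gamma\rho D^2/\varepsilon^2)^D.$$
In particular, this is a PTAS when $n$, $\rho$, $D$, $\gamma$ and the breadth are bounded.

*Proof.* Apply Lemma 9 to each of the $N^{O(D)}$ shifts from Lemma 5 and keep the allocation of least true cost. Let $X^*$ be optimal. By Lemma 7, one of these shifts satisfies $\sum_c\omega_c\hat T_c(X^*)\le(1+\varepsilon)\mathrm{OPT}$. The allocation $X$ computed for this shift has
$$\operatorname{cost}(X)\le\sum_c\omega_c\hat T_c(X)\le\sum_c\omega_c\hat T_c(X^*).$$
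The last statement follows from (2). ∎

**Corollary 11.** Assume P ≠ NP, and fix bounds $n\ge2$, $\rho\ge1$, $D\ge2$ and $\gamma\ge1$ in the model of Section 3. RCAP restricted to a hereditary class of tide patterns has a PTAS if and only if the class has bounded breadth.

*Proof.* Theorem 10 gives one direction. For the other, take $h$ windows that each have a private state. Deleting all other windows and states leaves the pattern of $h$ singletons. A hereditary class of unbounded breadth thus contains this pattern for every $h$, and Lemma 3 applies. ∎

For the simplified models of [1], the accuracy can be removed from the exponent of $N$.

**Corollary 12.** In the setting of Theorem 10, suppose the states are nested, the weights have product form, and all state probabilities are at least $N^{-O(1)}$. Then a $(1+\varepsilon)$-approximation can be found in time $f(\varepsilon,n,\rho,D,\gamma)\,N^{O(n+D)}$ for some function $f$.

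*Proof.* Order the states so that the set of usable pairs grows, and let $\pi_l$ be the probability of the first $l$ states. Group the states greedily. A group starting at $l$ contains all later states $l'$ with $\pi_{l'}\le(1+\varepsilon)\pi_l$. Move the probability of each group to its first state and delete the others. The very first state remains, so feasibility is unchanged.

Each $\pi_l$ grows by a factor between 1 and $1+\varepsilon$. For a feasible allocation, the cost $c_l$ conditional on state $l$ is non-increasing in $l$. The total cost is $\sum_l\pi_l(c_l-c_{l+1})$, where the value after the last state is 0. It therefore also grows by a factor between 1 and $1+\varepsilon$.

Now $|\mathcal W|=O(\varepsilon^{-1}\log N)$. Apply Theorem 10, use $(\ln N)^g\le g^gN$, and rescale $\varepsilon$. ∎

## 6. Discussion

For polynomial-time approximation under our standing assumptions, neither the number of tide states nor the correlation between stations is decisive. What matters is whether the joint availability of any group of vessels can be described by a few of them. By Lemma 2(b), observed tides have this property when the horizon spans boundedly many minimum usable periods. They then need not be replaced by nested ones.

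Two limitations should be kept in mind. First, the exponent $g$ is very large. Theorem 10 settles a complexity question, and we make no claim that it competes with integer programming on the data of [1].

Second, the lower bound in Corollary 11 gives two vessel types disjoint windows at one station. The formal model allows this, but draught alone would not produce it. If the windows at each station are required to be nested, bounded breadth remains sufficient, but we do not claim that it is necessary.

## 7. Conclusion

With a fixed number of vessel types, a bounded speed ratio, no range limits and nearly Euclidean distances in fixed dimension, RCAP has a deterministic PTAS for all tides of bounded breadth. Unless P = NP, no other hereditary class of tide patterns has one. The algorithm keeps the fleet and station constraints exact because all approximation takes place in the dispatch rule, whose guarantee holds separately for every feasible allocation and every call.

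### 7.1 Further research

Three questions remain. Lemma 7 uses that the position of a cut carries no information about its rank, and we do not know a substitute for this in planar fairway networks with unbounded detours. It is also open where the boundary of approximability lies when the windows at each station are nested by draught. Finally, the dispatch rule with a small lookahead might give a compact integer program, which could be tested against the formulations of [1].
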